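# An Exact Generic Threshold for Multi-Source Domain Adaptation, with or without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace identification explains domain shift by four latent blocks, which depend on the domain, on both the domain and the label, on the label, and on neither. Its purpose is to recover the joint distribution of features and labels in an unlabeled domain. We determine how many domains this takes for generic smooth positive latent densities, known block dimensions $n_1,\dots,n_4$ with $n_2,n_3\ge1$, and an unknown smooth invertible mixing function. With $C$ classes, $L\ge1$ labeled domains and $T\ge1$ unlabeled domains, the joint distribution of every domain is generically identifiable if

$$LC+T\;\ge\;\min(n_1,L+T-1)+n_2+\min(n_3,C-1)+1 .$$

If the inequality fails and $n_4\ge1$, it is generically not identifiable. No independence inside the blocks is needed. The same threshold holds with no labeled domain, up to one permutation of the class names, provided that the classes have anchors or that the second block splits into three conditionally independent parts. In these cases, unlabeled data alone determine the classes, although both the label distribution and the class-conditional distributions may change across domains.

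## 1 Introduction

Multi-source domain adaptation (MSDA) seeks the joint distribution $p(x,y\mid u)$ of features $x$ and labels $y$ in a domain $u$ where only $x$ is observed. Li et al. [1] proposed a latent model for this problem that allows target shift and conditional shift together. Its distinctive part is a block $z_2$ whose relation to the label changes from one domain to the next. Under a rank condition on $n_1+n_2+n_3+1$ labeled domain–class pairs, they derive the subspace identification of $z_2$ and a partial separation of the other blocks.

That theory leaves three questions open. First, its theorems concern latent variables, and none of them states that the target joint distribution is unique. Second, it gives no necessary condition, so the number of domains that the problem requires is unknown. Third, it assumes conditional independence of all latent coordinates, which the authors name as a limitation. A later guarantee for the target distribution [3] uses sufficiently many labeled sources and confines the changing conditionals to a low-dimensional family. Appendix D discusses related work.

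We answer these questions for generic models. A labeled domain reveals $C$ distributions and an unlabeled domain reveals one. Identifiability is decided by comparing the total with an effective latent dimension. The lower bound needs only that the background block $z_4$ be present.

The count remains correct when there are no labels at all, under either of two standard conditions for mixtures. Earlier work on discovering classes from unlabeled domains [5] keeps $p(x\mid y)$ fixed and needs at least $C$ domains. Here $p(x\mid y,u)$ changes nonparametrically, and $n_1+n_2+n_3+1$ domains generically suffice however large $C$ is.

The usual proofs cannot reach this setting. They rely on a log density that is a sum over latent variables, and a hidden label destroys that sum. We use instead the weaker fact that a first-order change of the model is a finite combination of functions of single latent factors. We show that such combinations determine the factors.

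## 2 Data Generation Process and the Target Joint Distribution

### 2.1 Data Generation Process

There are $U$ domains and $C\ge2$ classes, with arbitrary class proportions $\pi_{u,y}>0$. The observation is $x=g(z_1,z_2,z_3,z_4)$, where:

- $z_1\in\mathbb R^{n_1}$ depends on the domain only;
- $z_2\in\mathbb R^{n_2}$ depends on the domain and the label;
- $z_3\in\mathbb R^{n_3}$ depends on the label only;
- $z_4\in\mathbb R^{n_4}$ depends on neither.

Throughout, $n_2,n_3\ge1$. Each of $z_1,z_2,z_3$ is divided into subvectors called *factors*. We assume the following.

- **A1 (Smoothness and Positivity).** All latent densities are $C^\infty$ and positive, and $g$ is a $C^\infty$ diffeomorphism onto the observation manifold $\mathcal X$.
- **A2 (Factor-wise Independence).** Given $(u,y)$, the factors and $z_4$ are independent. The density $p_j^{u,y}$ of factor $j$ depends only on $u$ for a factor of $z_1$, and only on $y$ for a factor of $z_3$.

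If each block is one factor, A2 allows any dependence inside the blocks. If each coordinate is a factor, it gives the coordinate-wise independence of $z_1,z_2,z_3$ assumed in [1].

Of the domains, $L\ge0$ are labeled and $T=U-L\ge1$ are unlabeled. A labeled domain reveals the $C$ measures $p(x,y\mid u)$, and an unlabeled one reveals their sum. We call each of these

$$E=LC+T$$

measures an *environment*. Environment $e$ has a domain $u(e)$ and a set of classes $S_e$. Its latent density is

$$P_e(z)=p(z_4)\sum_{y\in S_e}\pi_{u(e),y}\prod_j p_j^{u(e),y}. \tag{1}$$

An *estimated model* is any model that satisfies A1–A2, has the same $C$, dimensions and division into factors, and produces the same $E$ measures on $\mathcal X$. Its quantities carry hats.

### 2.2 Generic Models

The *jet of order $r$* of a model at $z$ lists the derivatives of order at most $r$ of all its factor densities at $z$.

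**Definition.** Fix the sizes and the proportions $\pi$. A statement holds *generically* if there is a nonzero polynomial $\Delta$ in a jet of finite order such that the statement holds for every model with $\Delta\ne0$ on a dense set of points $z$.

For analytic densities, one point with $\Delta\neq0$ is enough. Only the true model is required to be generic. The next result, proved in Appendix A, shows that the requirement is mild.

**Proposition 1.** Let $\Delta$ be a nonzero polynomial in the jet of order $r\ge1$.

1. Take any model, multiply each factor density by $e^{\phi}$ with its own $\phi$, and renormalize. In the Fréchet space of tuples $\phi$ with all derivatives bounded, a residual set gives models with $\Delta\ne0$ on a dense set.
2. Let each factor density be proportional to $\exp(q(w)-\lambda|w|^{2r})$, with its own polynomial $q$ of degree at most $r$ and its own $\lambda>0$. Then $\Delta\neq0$ on a dense set for Lebesgue-almost all parameters.

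### 2.3 The Threshold

Put

$$m_1=\min(n_1,U-1),\qquad m_3=\min(n_3,C-1),\qquad m=m_1+n_2+m_3,$$

and write $c_y$ for the density of $z_3$ given $y$. When no domain is labeled, we use one of two further assumptions.

- **A3 (Anchors).** In both the true and the estimated model, $\sup_{z_3}c_y/\sum_{y'}c_{y'}=1$ for every $y$.
- **A4 (Three Views).** The block $z_2$ has at least three factors.

**Theorem 1 (Identification of the Target Joint Distribution).** Under A1–A2, the following hold generically.

1. If $E\ge m+1$ and $L\ge1$, every estimated model has the true $p(x,y\mid u)$ in every domain.
2. If $E\ge m+1$, $L=0$, and A3 or A4 holds, the same is true after one permutation of the classes, common to all domains.
3. If $E\le m$ and $n_4\ge1$, then for each unlabeled domain some estimated model has a different $p(x,y\mid u)$ there, under every permutation of the classes. This model can be chosen with the same latent distributions as the true one.

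**Proof sketch.** Section 3 recovers the latent factors that are needed. Once they are known, the unlabeled distributions become finite mixtures. Their components are fixed by one labeled domain, by A3, or by A4. Below the threshold, some direction changes the class posterior but no observed density ratio. We extend it to a flow that preserves every environment. The full proof is in Appendix C.

A3 holds for Gaussian classes with a common covariance whose means are the distinct vertices of a convex polytope. It is preserved by the perturbations in Proposition 1(1). With coordinate-wise independence, A4 just says $n_2\ge3$.

Part 2 needs some assumption of this kind. Suppose that $z_2$ and $z_3$ are single factors and $c_1\ge2\varepsilon c_2$. Then $c_1=(1-\varepsilon)c_1'+\varepsilon c_2$ for a positive density $c_1'$, and the second term can be reassigned to class 2.

## 3 Subspace Identifiability without Observed Labels

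Call a factor *visible* if it belongs to $z_2$, to $z_1$ when $n_1\le U-1$, or to $z_3$ when $n_3\le C-1$.

**Theorem 2 (Separation of Factors).** Assume A1–A2 and $E\ge m+1$, with any $L\ge0$. Generically, in every estimated model, each visible true factor is a function of a single visible estimated factor or, only when $n_3\ge C$, a function of $\hat z_3$.

**Corollary 2.1 (Subspace Identification of $z_1,z_2,z_3$).** Assume in addition that $n_1\le U-1$ and $n_3\le C-1$. Generically, the factors of each of $z_1,z_2,z_3$ equal the estimated factors of the same block, up to their order and a diffeomorphism of each factor.

The two inequalities are implied by the rank condition of [1], because the scores of $z_1$ vary only with $u$ and those of $z_3$ only with $y$. The corollary uses the same number $n_1+n_2+n_3+1$ of distributions as [1], but none of them has to be labeled.

The main tool is the following lemma. Here $\mathfrak m$ is the maximal ideal of the formal power series ring $\mathbb R[[a,b]]$.

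**Lemma 3 (Finite Superpositions).** Let $M\ge1$ and $N=M(M+1)(2M+1)^2$. For arbitrary $g_l,g_l'\in\mathbb R[[a,b]]$, put

$$\mathcal A=\sum_{l=1}^M g_l\,\mathbb R[[a]],\qquad \mathcal B=\sum_{l=1}^M g'_l\,\mathbb R[[b]].$$

If $\sigma\in a+b+\mathfrak m^2$, then at least one of $1,\sigma,\dots,\sigma^N$ lies outside $\mathcal A+\mathcal B+\mathfrak m^{N+1}$.

**Proof sketch of Theorem 2.** Density ratios give coordinates that the two models share. In these coordinates, the models must also share a density. If an entangled alternative existed for an open set of true jets, it could be chosen to vary differentiably with them. Now multiply all densities of one true factor by the same function. This leaves the ratios unchanged and changes the shared density by an arbitrary function of that factor. The alternative can respond only with a finite combination of functions of its own factors, which Lemma 3 rules out. The proofs are in Appendix B.

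## 4 Consequences for the Number of Domains

Under the assumptions of Theorem 1, the threshold takes the following forms.

| Setting | Generic threshold |
|---|---|
| One unlabeled target | $LC\ge\min(n_1,L)+n_2+\min(n_3,C-1)$ |
| No labels (A3 or A4) | $T\ge n_1+n_2+\min(n_3,C-1)+1$ |
| $n_1\ge U-1$ and $n_3\ge C-1$ | $(L-1)(C-1)\ge n_2$ |

Thus a new unlabeled domain does not help while $U\le n_1$, because its density ratio is used up by the style block $z_1$. After that, each one allows exactly one more dimension of $z_2$.

The next table evaluates the threshold at the latent dimensions chosen in [1], with one target domain and $n_4\geq 1$. It is a calculation that treats those dimensions as the true ones.

| Dataset | $L$ | $C$ | $(n_1,n_2,n_3)$ | $E$ | $m+1$ | Threshold met |
|---|---|---|---|---|---|---|
| Office-Home | 3 | 65 | (2, 128, 128) | 196 | 195 | yes |
| ImageCLEF | 2 | 12 | (4, 128, 10) | 25 | 141 | no |
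| PACS | 3 | 7 | (2, 60, 24) | 22 | 69 | no |
| DomainNet | 5 | 345 | (2, 2048, 32) | 1726 | 2083 | no |

## 5 Conclusion

In the four-block model with a background block, one inequality decides whether the target joint distribution is generically identifiable. Under A3 or A4, it still decides the question without any labels, apart from the names of the classes.

**Limitation.** The results concern population distributions with common support and known dimensions. They give no sample complexity. The exceptional polynomial is shown to exist but is not written out, and special families such as exactly Gaussian latents may lie in its zero set. We do not claim that $z_4$ is identifiable.

## Appendix A Generic Conditions

We use three standard facts from semialgebraic geometry [16].

- Projections of semialgebraic sets are semialgebraic.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
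- If the projection of a semialgebraic set has interior, the projection has a $C^1$ section over some nonempty open set.

Finitely many generic conditions can be imposed together by multiplying their polynomials.

### A.1 Proof of Proposition 1

Fix $z$. The derivative of a renormalized log density in the direction $\psi$ is $\psi-\mathbb E\psi$. A compactly supported $\psi$ can have mean zero and any prescribed jet at $z$. So the map from $\phi$ to the jet at $z$ is continuous and, by the submersion theorem on a finite-dimensional slice, open. The preimage of $\{\Delta\ne0\}$ is therefore open and dense. Intersecting over a countable dense set of points proves part 1.

For part 2, take $q(0)=0$. The coefficients of $q$ prescribe the derivatives of orders $1,\dots,r$ of the log density at $0$. The parameter $\lambda$ does not affect them, and it changes the value at $0$ with derivative $\mathbb E|w|^{2r}>0$. Hence the parameters reach an open set of jets. So $\Delta$ at $z=0$ is a nonzero analytic function of the parameters, and it vanishes only on a null set. Analyticity in $z$ completes the proof. ∎

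### A.2 Independence and Ranks

A factor has $U$, $UC$ or $C$ densities, according to its block. We always impose the generic condition

**(G)** the densities of each factor are linearly independent.

This follows from the nonvanishing of their Wronskian in one coordinate. Under (G), fix a domain and take a product of factor densities that includes a factor of $z_2$ or $z_3$. The $C$ functions obtained as $y$ varies are linearly independent, as one sees by fixing the other variables.

Let $S_i$ be the $E\times n_i$ matrix with rows $\partial\log P_e/\partial z_i$, and let $\mathbf 1$ be the all-ones column.

**Lemma 4.** Outside a proper algebraic set of jets,

$$\operatorname{rank}[\mathbf 1,S_1,S_3]=\min(E,1+m_1+m_3),\qquad \operatorname{rank}[\mathbf 1,S_1,S_2,S_3]=\min(E,1+m).$$

*Proof.* Let $Q_{e,y}$ be the fraction of the sum (1) contributed by class $y$. Then $Q\mathbf 1=\mathbf 1$. Fix the values of the densities and vary their first derivatives. The columns can then be chosen independently, as follows.

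- A column of $S_1$ is any vector that is constant within each domain.
- A column of $S_3$ is any vector in the range of $Q$.
- A column of $S_2$ is any vector in $\mathbb R^E$.

The first two spaces contain $\mathbf 1$ and have dimensions $U$ and at most $C$. This gives the upper bounds.

If $L\ge1$, the rows of a labeled domain form an identity submatrix of $Q$. So $Q$ has rank $C$, and the two spaces meet only in $\mathbb R\mathbf 1$. If $L=0$, the first space is $\mathbb R^E$. Moreover, the values of a factor of $z_2$ can make $Q$ any positive stochastic matrix, including one of rank $\min(E,C)$. In both cases the bounds are attained. Since minors are rational functions of the jet, they are attained generically. ∎

### A.3 Shared Coordinates

Assume $E\ge m+1$. Define

$$t_y=c_y(z_3)/c_1(z_3),\qquad t=(t_2,\dots,t_C).$$

Let $v$ consist of the visible factors, together with $t$ as one further factor when $n_3\ge C$. Put $k=\dim v$.

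We choose $k$ ratios $\rho_i=P_{e_i}/P_{e_i'}$ that depend only on $v$ and generically have independent differentials.

- If $n_1\le U-1$, then $k=m$. All ratios depend only on $v$, and Lemma 4 supplies the choice.
- If $n_1\ge U$, then $k=n_2+m_3$, and $E\ge m+1$ says that $L(C-1)\ge k$. Consider the $L(C-1)$ ratios of a class to class 1 within a labeled domain. They do not involve $z_1$. Their logarithmic derivatives in $z_3$ can have rank $m_3$, and those in $z_2$ are arbitrary. So $k$ of them can be chosen.

Jacobians cancel in density ratios. Hence $\rho$ is the same function on $\mathcal X$ in the true and the estimated model.

## Appendix B Proof of the Identification of Latent Factors

### B.1 Proof of Lemma 3

For a linear space $\mathcal V$ of series, let $\mathcal V_p$ be the space of degree-$p$ parts of the elements of $\mathcal V\cap\mathfrak m^p$. The image of $\mathcal V$ modulo $\mathfrak m^{N+1}$ has dimension $\sum_{p\le N}\dim\mathcal V_p$. Put $d_p=\dim\mathcal A_p+\dim\mathcal B_p$. Then

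$$\sum_{p\le N}\dim(\mathcal A+\mathcal B)_p\le\sum_{p\le N}d_p. \tag{2}$$

Elements of $\mathcal A\cap\mathfrak m^p$ with independent degree-$p$ parts are independent over $\mathbb R[[a]]$, as one sees by taking the lowest-degree part of a relation. Since $\mathcal A$ has $M$ generators, $\dim\mathcal A_p\le M$. Also $a\mathcal A_p\subset\mathcal A_{p+1}$. The same statements hold for $\mathcal B$, with $b$ in place of $a$.

Hence $\{0,\dots,N\}$ splits into at most $2M+1$ intervals on which both dimensions are constant. On an interval starting at $p_0$,

$$\mathcal A_{p_0+q}=a^q\mathcal A_{p_0},\qquad \mathcal B_{p_0+q}=b^q\mathcal B_{p_0}.$$

Call $p$ *good* if the sum $\mathcal A_p+\mathcal B_p+\mathbb R(a+b)^p$ is direct, and *bad* otherwise. Take bases $\alpha_i$ of $\mathcal A_{p_0}$ and $\beta_j$ of $\mathcal B_{p_0}$, and set $a=1$. A degree $p_0+q$ in the interval is bad exactly when the polynomials

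$$\alpha_i(b),\qquad b^q\beta_j(b),\qquad (1+b)^{p_0+q} \tag{3}$$

are dependent, that is, when their Wronskian vanishes identically.

Remove the factors $b^q$ and $(1+b)^q$ from the corresponding columns of the Wronskian. The row of $r$-th derivatives is then polynomial in $q$, of degree at most $r$, with coefficients in $\mathbb R(b)$. There are at most $2M+1$ rows. So the determinant is a polynomial in $q$ of degree at most $M(2M+1)$.

This polynomial is not zero. Indeed, for an integer $q\ge p_0+2$, the first group in (3) has degrees at most $p_0$, and the second is divisible by $b^{p_0+2}$. Only the last polynomial contains $b^{p_0+1}$. So (3) is independent for such $q$.

There are therefore at most $M(2M+1)^2$ bad degrees in total.

Suppose that the lemma fails. Then $(a+b)^p\in(\mathcal A+\mathcal B)_p$ for every $p\le N$. So $\dim(\mathcal A+\mathcal B)_p$ is at least $d_p+1$ for good $p$, and at least $d_p-M$ for bad $p$. By (2), the number of good degrees is at most $M$ times the number of bad ones. Hence

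$$N+1\le(M+1)M(2M+1)^2=N,$$

a contradiction. ∎

### B.2 Local Models

A *local model* is a collection of positive smooth germs $p_j^{u,y}(v_j)$ for the factors of $v$, with the dependence on $(u,y)$ required by A2. The factor $t$ is treated as part of $z_3$. The germs need not be normalized, and we absorb $\pi_{u,y}$ into one factor of $z_2$. Define

$$G_e=\sum_{y\in S_e}\prod_jp_j^{u(e),y}(v_j),\qquad R_i=G_{e_i}/G_{e_i'}.$$

We require $\det DR\neq0$ at the base point. For a fixed environment $e_0$, put

$$f=\frac{G_{e_0}}{|\det DR|}\circ R^{-1}. \tag{4}$$

Let $M=3UCk^2$, and let $N$ be as in Lemma 3. Let $\Phi$ consist of the value of $R$ at the base point and the jet of order $N+1$ of $f$ at that value. It is a smooth semialgebraic function of the jet of order $N+2$ of the local model.

Through $R$, the coordinates $v$ are functions on $\rho$-space. Let $V_j$ be the span of the differentials of the coordinates of factor $j$ at the base point.

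Let $\theta$ list the jets of order $N+2$ of the visible factors. When $n_3\ge C$, include the base value of $t$ in $\theta$, and give the factor $t$ the germs $\mu(t)t_y$, where $\mu$ is any positive smooth germ. We call the result a local model *with data $\theta$*.

**Lemma 5.** For $\theta$ outside a semialgebraic set with empty interior, the following holds. If a local model with data $\theta$ and any other local model have the same $\Phi$, then for each visible $j$ there is an $i$ with $V_j\subset\hat V_i$.

*Proof.* Fix a visible $j$. The set of $\theta$ for which the conclusion fails is semialgebraic. Suppose that it has interior. On some open set we can then choose the jet of $\mu$ and the jet of the second model as $C^1$ functions of $\theta$, so that $\Phi=\hat\Phi$ and $V_j$ lies in no $\hat V_i$.

Fix $\theta$ in this open set. Center both coordinate systems at their base points, and represent jets by polynomials. A real vector space is not a finite union of proper subspaces. So there is a linear function $\sigma$ of $v_j$ whose differential lies in no $\hat V_i$.

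For $0\le p\le N$, vary $\theta$ by multiplying every germ of factor $j$ by $1+\varepsilon\sigma^{p+1}/(p+1)$. Write $\delta$ for the derivative at $\varepsilon=0$. The common multiplier and $\mu$ both cancel in $R$, so $R$ does not change. Therefore

$$\delta\log f=\frac{\sigma^{p+1}}{p+1}+\delta\log\mu(t), \tag{5}$$

where the last term is absent if $n_3\le C-1$.

For the second model, differentiating (4) gives

$$(\delta\log\hat f)\circ\hat R=\frac{\delta\hat G_{e_0}}{\hat G_{e_0}}-\operatorname{tr}\big((D\hat R)^{-1}D\delta\hat R\big)-\big((\nabla\log\hat f)\circ\hat R\big)\cdot\delta\hat R. \tag{6}$$

The right side is a linear combination of the functions $\delta\hat p_i^{u,y}(\hat v_i)$ and their first derivatives. Its coefficients are smooth germs that do not depend on $p$.

The base point in $\rho$-space is fixed, and $\Phi=\hat\Phi$ along the variation. So $\delta\log f$ and $\delta\log\hat f$ agree through order $N+1$.

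Apply to both a vector field that is constant in the coordinates $v$, points along factor $j$, and has derivative $1$ on $\sigma$. It annihilates $\delta\log\mu(t)$. From (5) and (6) we obtain, through order $N$,

$$\sigma^p=\sum_{l}g_l(\hat v)\,\varphi_{l,p}(\hat v_{i(l)}), \tag{7}$$

where $g_l$ and $i(l)$ do not depend on $p$. Each $\varphi_{l,p}$ is a derivative of order at most two of some $\delta\hat p_i^{u,y}$. Thus the number of terms is at most

$$UC\sum_i\binom{\dim v_i+2}{2}\le M.$$

The differential of $\sigma$ is nonzero on two different estimated factors. Choose in each of them a vector on which it equals $1$. Restrict (7) to the plane that these vectors span in the coordinates $\hat v$, with plane coordinates $(a,b)$.

On this plane, $\sigma=a+b+$ higher-order terms. Each $\varphi_{l,p}$ becomes a function of $a$, a function of $b$, or a constant, according to $i(l)$. Taking Taylor series contradicts Lemma 3. ∎

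### B.3 Proof of Theorem 2

The map from the jet of the true model to $\theta$ is semialgebraic and open. So, generically, there is a dense open subset of $\mathcal X$ on which $d\rho$ has rank $k$ and $\theta$ avoids the exceptional set of Lemma 5. We work in an arbitrarily small neighborhood in this subset.

**Step 1: a shared density.** Let $\mathcal O\subset\mathcal X$ be the whole set on which $d\rho$ has rank $k$. A *leaf* is a connected component of a level set of $\rho$ in $\mathcal O$. Dividing the observed measure of $e_0$ by $|d\rho_1\cdots d\rho_k|$ gives a measure on each leaf, as in the coarea formula. The total mass of the leaf through $x$ is determined by the observations.

We compute this mass in the true model. We have $\rho=R(v)$, and $\mathcal O$ is the set where $v$ is a submersion and $\det DR(v)\neq0$. Hence $v$ is constant on a leaf. Along the leaf:

- $z_4$ ranges freely;
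- $z_1$ ranges freely if $n_1\ge U$;
- if $n_3\ge C$, then $z_3$ ranges over one component $\ell$ of the regular part of a level set of $t$.

The densities of the free blocks integrate to one. So the mass is given locally by (4), where for $n_3\ge C$ the germs of $t$ are $\mu(t)t_y$ with

$$\mu(t)=\int_{\ell}c_1\,\frac{dz_3}{|dt|}.$$

Here $\ell$ is the component that passes through a fixed small submersion chart of $t$.

The same calculation applies to the estimated model. Thus $f=\hat f$ on an open set of $\rho$-space on which both $v$ and $\hat v$ are coordinates.

**Step 2: smooth weights.** This step is needed only if $n_3\ge C$, since $\mu$ and $\hat\mu$ may then fail to be smooth.

The function $\mu$ is lower semicontinuous, because compact connected pieces of a regular fiber persist in nearby fibers. It is locally bounded away from zero, and $\int\mu\,dt\le1$ by the coarea formula. So $\log\mu$ is locally integrable, and the same holds for $w=\log\hat\mu(\hat t)$.

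Write $v=(s,t)$ and $\hat v=(\hat s,\hat t)$. The identity $f=\hat f$ reads

$$\log\mu(t)=w+\Psi\quad\text{almost everywhere},$$

with $\Psi$ smooth.

Consider the smooth vector fields $X$ for which the distributional derivative $Xw$ is smooth. They include $\partial/\partial s$ and $\partial/\partial\hat s$. They are closed under sums, multiplication by smooth functions, and Lie brackets. Near a point where their span has maximal dimension, Frobenius' theorem gives coordinates in which this span is generated by some of the coordinate fields.

The derivatives of $w$ along those coordinate fields are smooth and have symmetric mixed partials. The Poincaré lemma with parameters therefore gives a smooth $w^*$ with $Xw^*=Xw$ for all the fields considered.

Now $w^*$ is annihilated by $\partial/\partial\hat s$, and $w^*+\Psi$ is annihilated by $\partial/\partial s$. On a smaller open set, we may therefore replace $\hat\mu$ by $e^{w^*}$ and $\mu$ by $e^{w^*+\Psi}$. These are smooth functions of $\hat t$ and of $t$, respectively. The replacement preserves both $\theta$ and the identity $f=\hat f$.

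**Step 3: from local to global.** Fix a visible true factor. Let $\Gamma$ range over the visible estimated factors, together with $\hat z_3$ when $n_3\ge C$. Let $K_\Gamma$ be the set of points where the differentials of the true factor lie in the span of those of $\Gamma$.

These finitely many sets are closed and disjoint. By Steps 1–2 and Lemma 5, their union is dense, so it is all of $\mathcal X$. Since $\mathcal X$ is connected, one $K_\Gamma$ equals $\mathcal X$. The true factor then has zero derivative in every estimated coordinate outside $\Gamma$, so it is a function of $\Gamma$. ∎

### B.4 Proof of Corollary 2.1

We first record a fact that is used again in Appendix C.

**(F)** If a group of true coordinates is a function of a group of estimated coordinates of the same dimension, then that function is a diffeomorphism.

Indeed, the function is a surjective submersion. Each level set of the estimated group is a closed submanifold of a connected level set of the true group, and the two have the same dimension. So the two level sets coincide, and the function is injective.

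Under the assumptions of the corollary, all factors are visible. At a point of $\mathcal O$, the true and the estimated factors give two direct-sum decompositions of the span of $d\rho$, with the same number of summands. By Theorem 2, each true summand lies in an estimated one. So the correspondence is a bijection that preserves dimensions. By (F), matched factors differ by diffeomorphisms.

It remains to match the blocks. Express both models in the same coordinates, and integrate out $z_4$ and $\hat z_4$. A *slice* for factor $j$ is a function obtained from an environment density by fixing the other factors.

By (G), the slices for a true factor of $z_2$ span $UC$ dimensions. For an estimated factor of $z_1$ or $z_3$, they span at most $U$ or $C$ dimensions. The threshold forces $U\ge2$, so $UC>\max(U,C)$. Thus the factors of $z_2$ are matched with those of $\hat z_2$.

Within one domain, the slices for a true factor of $z_3$ span $C$ dimensions, while those for an estimated factor of $z_1$ span one. This matches the other two blocks. ∎

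## Appendix C Proof of the Identification of the Target Joint Distribution

Put $B_{u,y}(z_2)=\pi_{u,y}\,p(z_2\mid u,y)$. The class posterior satisfies

$$p(y\mid x,u)\propto B_{u,y}(z_2)\,c_y(z_3). \tag{8}$$

Since $p(x\mid u)$ is observed, it is enough to study (8). We use two facts.

- The marginal measures of any function of $\hat z_3$, over all environments, span at most $C$ dimensions. This holds because each is a combination of its $C$ class-conditional laws.
- *Kruskal's theorem* [12, 13]. Suppose each of the families $(\alpha_y),(\beta_y),(\gamma_y)$ is linearly independent. Then $\sum_{y=1}^C\alpha_y\otimes\beta_y\otimes\gamma_y$ has only one decomposition into $C$ product terms, up to their order.

### C.1 At Least One Labeled Domain

Let domain 1 be labeled. A true factor of $z_2$ is not a function of $\hat z_1$, because its law in that domain depends on $y$. It is not a function of $\hat z_3$ either, because its $E\ge C+1$ marginal measures are linearly independent by (G). By Theorem 2 and (F), we may therefore identify $\hat z_2$ with $z_2$.

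The function $B_{1,y}$ is the $z_2$-marginal of an observed environment, so $\hat B_{1,y}=B_{1,y}$. The observed ratio of class $y$ to class 1 in domain 1 equals $(B_{1,y}/B_{1,1})\,t_y$. Hence $\hat t=t$ as functions on $\mathcal X$.

Let $\nu_y$ be the law of $t$ given $y$. It is observed in domain 1, so the two models share it. The measures $\nu_y=t_y\nu_1$ are linearly independent, because the $c_y$ are.

In any domain $u$, the law of $(z_2,t)$ is

$$\sum_yB_{u,y}\otimes\nu_y=\sum_y\hat B_{u,y}\otimes\nu_y .$$

Thus $\hat B_{u,y}=B_{u,y}$, and (8) proves part 1. ∎

### C.2 No Labels and $n_3\le C-1$

When $L=0$ we have $E=U$, and the threshold forces $n_1<U-1$. Corollary 2.1 lets us use the same factor coordinates in both models. For every $u$,

$$\sum_yB_{u,y}(z_2)c_y(z_3)=\sum_y\hat B_{u,y}(z_2)\hat c_y(z_3). \tag{9}$$

*Under A3.* The $B_{1,y}$ are linearly independent, so (9) shows that the $c_y$ and the $\hat c_y$ span the same space. Write $\hat c=Hc$ with $H$ invertible. Divide by $\sum_yc_y$ and approach each supremum in A3. This shows that all entries of $H$ are nonnegative. By symmetry, so are those of $H^{-1}$.

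A nonnegative matrix with a nonnegative inverse is a permutation matrix times a positive diagonal matrix. All the densities have mass one, so $H$ is a permutation matrix.

*Under A4.* Group the factors in (9) into three groups, each containing a factor of $z_2$. By (G), Kruskal's theorem applies for $u=1$. Integrating the matched terms over $z_2$ shows that the $\hat c_y$ are a permutation of the $c_y$.

In both cases, relabel so that $\hat c_y=c_y$. Then (9) gives $\hat B_{u,y}=B_{u,y}$ for all $u$, and the posteriors agree. ∎

### C.3 No Labels and $n_3\ge C$

Now $U\ge n_1+n_2+C>C$. Each factor of $s=(z_1,z_2)$ is visible and has $U$ linearly independent marginals. So none is a function of $\hat z_3$. By Theorem 2, (F), and the counting argument of B.4, we may identify $\hat s$ with $s$, factor by factor.

Let $F(s)$ be the $U\times C$ matrix with entries $\pi_{u,y}\,p(s\mid u,y)$. Generically, it has rank $C$ for a dense set of $s$. Up to positive scalars, the vector of observed densities is

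$$\big(p(x\mid u)\big)_u\ \propto\ F(s)\,c(z_3)\ \propto\ \hat F(s)\,\hat c(\hat z_3). \tag{10}$$

*Under A3.* Fix $s$ where $F(s)$ has rank $C$. The vectors (10) on this level set of $s$ generate a closed convex cone. By A3, it is the cone generated by the columns of $F(s)$, and also the cone generated by those of $\hat F(s)$. It has exactly $C$ extreme rays. So the two sets of columns agree up to order and scale.

The decomposition of (10) along these rays is unique. The share of ray $y$ in coordinate $u$ is $p(y\mid x,u)$. Hence the posteriors agree on this level set, in all domains, up to a permutation.

For each permutation, the set of $s$ where it works is closed. These sets are disjoint, since no two $c_y$ are proportional, and their union is dense. By connectedness, one permutation works for every $s$.

*Under A4.* Apply Kruskal's theorem to the law of $s$ in each domain. It shows that $\hat F=F^\tau$, where $F^\tau$ is obtained by permuting the entries of row $u$ by some $\tau_u$ that does not depend on $s$. By (10) and the independence of the $c_y$, the matrices $F(s)$ and $F^\tau(s)$ have the same column space wherever $F(s)$ has rank $C$.

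Suppose $\tau_u\ne\tau_{u'}$. Since $U>C$, there is a positive matrix $F_0$ of rank $C$ whose rows $u$ and $u'$ are equal and have distinct entries. The corresponding rows of $F_0^\tau$ differ, so $\operatorname{rank}[F_0,F_0^\tau]>C$.

The entries of $F(s)$ can take any positive values as the jet varies. Hence $\operatorname{rank}[F,F^\tau]>C$ holds generically for each of the finitely many nonconstant tuples $\tau$. This excludes them, so all $\tau_u$ are equal.

After relabeling, $\hat F=F$. Then (10) gives $\hat c\propto c$ on a dense subset of $\mathcal X$. The posteriors agree there, and by continuity they agree everywhere. This completes part 2. ∎

### C.4 Below the Threshold

Let $E\le m$, and fix an unlabeled domain with environment $e$. Let $\eta_y(z)$ be its class posterior, and put $\lambda=\log(\eta_1/\eta_2)$. We claim that, generically, $\lambda$ and the $E-1$ ratios $P_{e'}/P_e$ have independent differentials.

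Take a jet with the ranks of Lemma 4. The ratios then have independent differentials. The span of $[\mathbf 1,S_1,S_3]$ has codimension less than $n_2$ in $\mathbb R^E$. So there is a direction $\xi$, with nonzero $z_2$-component $\xi_2$, along which all the ratios are stationary.

Add $\varepsilon\xi_2/\eta_1$ to the gradient of $\log B_{u(e),1}$, and subtract $\varepsilon\xi_2/\eta_2$ from the gradient of $\log B_{u(e),2}$. This leaves every $S_i$ unchanged. It changes $d\lambda(\xi)$ by $\varepsilon|\xi_2|^2(1/\eta_1+1/\eta_2)$. Thus some jet has the claimed independence. The corresponding minor is therefore a nonzero rational function of the jet, which proves the claim.

Near a point where the claim holds, choose coordinates that include the ratios, $\lambda$, and one coordinate $\zeta$ of $z_4$. Let $\omega$ be the density of the measure $P_e\,dz$ in these coordinates. Take a smooth function $H$, compactly supported in the chart, with $\partial_\zeta H\neq0$ at the point. Define

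$$X=\frac1\omega\big(\partial_\zeta H\,\partial_\lambda-\partial_\lambda H\,\partial_\zeta\big).$$

Since $\operatorname{div}(\omega X)=0$, the flow of $X$ preserves $P_e\,dz$. It also preserves every ratio, so it preserves every environment.

Let $\psi$ be the flow at a small nonzero time. Keep the latent distributions and put $\hat g=g\circ\psi$. This is an estimated model. Its posterior at $x=g(z)$ is $\eta(\psi^{-1}z)$, which differs from $\eta(z)$ on an open set because the flow changes $\lambda$.

Finally, suppose that $\eta_y\circ\psi^{-1}=\eta_{\tau(y)}$ for all $y$ and some permutation $\tau$. The map $\psi$ is the identity for large $z_4$, and $\eta$ does not depend on $z_4$. So $\eta_{\tau(y)}=\eta_y$ everywhere, and hence $\eta\circ\psi^{-1}=\eta$. This contradiction proves part 3. ∎

## Appendix D Related Works

### D.1 Domain Adaptation

The four-block model, and the idea of counting domain–class pairs, are due to Li et al. [1]. Kong et al. [2] earlier obtained component-wise identification of $n_s$ changing variables from $2n_s+1$ domains. Ng et al. [3] allow more general latent graphs than we do. Their target guarantee uses labeled sources and a low-dimensional family of changing conditionals. In linear models, Wang et al. [4] showed that more classes reduce the number of environments needed.

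Roberts et al. [5] identify classes from unlabeled domains under pure label shift. The cone argument in C.3 applies their anchor idea on each level set of the recovered changing variables. The last step of C.1 is related to black box shift estimation [17] and to Eastwood et al. [6], who use a conditionally independent stable feature to learn an unstable one in the target.

### D.2 Identification

Cancelling the mixing Jacobian in density ratios is standard in nonlinear ICA [7, 8]. Fewer environments suffice when the mixing is restricted, for example to triangular maps [9] or to piecewise affine maps with Gaussian mixture priors [10]. Measure-preserving maps have served as counterexamples at least since [11].

The uniqueness of mixtures with three observed views is classical [12, 13]. In our setting, the views must first be recovered from an unknown diffeomorphism. Comparing tangent spaces to prove generic uniqueness follows the approach to tensor decompositions in [14]. Lemma 3 is a finite-order statement in the spirit of the theory of linear superpositions of Vitushkin and Henkin [15].
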